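# Single-Run Debiasing of Black-Box Matrix–Vector Algorithms on Rotationally Invariant Designs, Using a Small Calibration Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing algorithms for linear inverse problems produce estimates whose error is approximately white Gaussian noise, and so they come with confidence intervals. They owe this to the Onsager correction, which is normally computed from derivatives, from repeated executions, or under State Evolution. We show that the correction can be computed after one run of *any* algorithm that accesses the $M\times N$ measurement matrix through $T=o(M)$ matrix–vector products. The matrix must be i.i.d. Gaussian or right-orthogonally invariant, and the noise Gaussian. The signal is arbitrary, and the algorithm need not be continuous, stable or convergent. The method uses the log of the products and $m$ further Gaussian measurements, with $T\ll m\ll M$. Its variance is asymptotically at most the one that message passing associates with the algorithm's own error. In the orthogonally invariant case we assume a known noise level and $M/N$ bounded away from one. In that case we also prove that the variance cannot be improved uniformly, and that our guarantee requires $m$ to be at least of order $T$.

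## I. Introduction

We study inference on an unknown vector $x\in\mathbb R^N$ observed through
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{M\times N}$, $\delta=M/N<1$ and $w\sim\mathcal N(0,v_wI_M)$. A reconstruction $\hat x$ that exploits prior knowledge is biased, and its error has no usable distribution. To *debias* it is to produce a vector $r$ and a number $\tilde v$ such that
$$r\approx x+\mathcal N(0,\tilde vI_N),\tag{2}$$
with $\tilde v$ small when $\hat x$ is accurate. Such a pair gives error bars whose validity does not depend on the prior being right.

Approximate Message Passing (AMP) [2], [3] and Vector or Orthogonal AMP (VAMP) [4], [5] have property (2) built in. For Lipschitz denoisers this is the content of State Evolution (SE) [6], [7]. The property comes from the Onsager correction, which involves the divergence of the denoiser. For a black-box denoiser, the divergence is usually estimated by additional executions [8].

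Skuratovs and Davies [1] showed that it can instead be obtained from inner products of vectors that the algorithm has already produced. Their derivation assumes a message passing algorithm that obeys SE, and their more robust estimator has to choose between the two roots of a quadratic. They also observed that this estimator works on an algorithm that violates SE. This raises a much broader question: *does the record of a run contain an Onsager correction, whatever the algorithm was?*

Existing debiasing methods need a model of the reconstruction. Convex estimators are treated in [9], [10] for Gaussian matrices and in [11] for orthogonally invariant ones. The closest work is that of Bellec and Tan [12]. They debias a fixed number of Lipschitz iterations on a Gaussian matrix, with weights computed from the Jacobians of the updates. Han and Xu [13] treat gradient descent, also through derivatives. These methods need no held-out data.

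On the structural side, Lipschitz first-order methods can be rewritten as AMP [14]. The general finite-sample Gaussian coupling of [15] covers logarithmically many iterations, and polynomial horizons are known for particular AMP algorithms [16]. Recent work gives derivative-free corrections for posterior-mean denoisers [17] and SE for scalar denoisers with jumps [18]. None of these results debiases a long run of, say, a plug-and-play method with BM3D or a diffusion sampler.

In this work we remove all assumptions on the algorithm except a bound $T$ on its number of matrix–vector products. In exchange we use $m\gg T$ Gaussian calibration measurements that the algorithm does not see.

1. For i.i.d. Gaussian $A$, we obtain (2) with $\tilde v\le(1+o(1))(v_w+\|\hat x-x\|^2/M)$, which is the AMP variance. The error bound does not depend on $N$, and $v_w$ need not be known (Theorem 1).
2. For right-orthogonally invariant $A$, known $v_w$, and $\delta$ bounded away from one, we obtain (2) with the VAMP variance. The bound is uniform over signals, algorithms, spectra and noise levels (Theorem 2).
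3. In the second model, that variance is optimal in the worst case. Both theorems in fact match the best linear combination of the logged vectors, and in the second model no procedure can do so when $m$ is a small multiple of $T$ (Theorem 3).

When $T=o(M)$, the calibration set can be a vanishing fraction of the data. Ordinary sample splitting, which debiases with the calibration rows alone, would inflate the variance by the factor $M/m$. Here those rows only determine $O(T)$ coefficients.

Several of our tools are known. The conditioning technique is due to Bolthausen [19]; see also [3], [4], [20]. The representation (9) below is essentially that of Barron and Cho [21], who used it with Cholesky-based weights to design a decoder for superposition codes. Completing projected Gaussian vectors with auxiliary noise follows [15], [16]. Ward [22] used held-out rows to estimate reconstruction error. To our knowledge, the estimators below and their guarantees for arbitrary algorithms are new.

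### A. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $P^\perp_{\mathcal L}$ for the projector onto the orthogonal complement of $\mathcal L$. A *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries, and $\xi$ denotes a standard vector in $\mathbb R^N$. Cholesky and QR factors are upper triangular with positive diagonal. Their indices start at $0$, and $\iota=(1,0,\dots,0)^T$. The vector $a_I$ agrees with $a$ on the index set $I$ and vanishes elsewhere. Constants $C,c_0>0$ are absolute unless stated otherwise, and $C$ may change from line to line.

## II. Background and setting

### A. Measurement model

**Assumption 1.** The signal $x$ is deterministic and arbitrary. The noise in (1) is independent of $A$, and $v_w>0$.

**Assumption 2.** One of the following holds.

- **(a)** The entries of $A$ are i.i.d. $\mathcal N(0,1/M)$.
- **(b)** $A=USV^T$ is an available singular value decomposition, with $U,S$ deterministic and $V$ Haar distributed on the orthogonal group of $\mathbb R^N$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $A^TA$ have mean one.

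**Assumption 3.** We also observe $m\le M$ calibration measurements $y'=A'x+w'$. The entries of $A'$ are i.i.d. $\mathcal N(0,1/M)$, and $w'\sim\mathcal N(0,v_wI_m)$. Both are independent of each other and of everything else.

Under 2(a), the calibration measurements are simply rows withheld from the algorithm. Throughout, $\ell\ge1$ is a confidence parameter and
$$\eta=\sqrt{(T+\ell)/m}.$$
If $T=o(M)$, the choices $m=\lceil\sqrt{TM}\rceil$ and $\ell=\sqrt m$ give $m/M\to0$, $\eta\to0$ and $\ell\to\infty$.

### B. Black-box algorithms and their logs

In round $t=1,\dots,T$, a *$T$-round algorithm* chooses $f_t$ and receives $A^Tf_t$. It then chooses $g_t$ and receives $Ag_t$. Under 2(b) it receives the more informative answers $Vf_t$ and $V^Tg_t$ instead, with $f_t\in\mathbb R^N$. This also covers exact linear solves and other spectral filters.

Each choice is an arbitrary measurable function of $y$, the earlier answers and an independent random seed. Since $x$ is deterministic, these functions may encode any side information about it. The output is $\hat x=g_T$. Any algorithm that makes fewer than $T$ products, in any order, takes this form after zero queries are inserted.

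The *log* is the list of queries and answers. Under 2(b) we write $p_{2t-1}=Vf_t$ and $p_{2t}=g_t$. A query is *redundant* if the corresponding $g_t$ (under 2(a)) or $p_j$ (under 2(b)) lies in the span of its predecessors.

Going through the log in order, we replace each redundant query by the first canonical basis vector that is not redundant. The result is the log of another $T$-round algorithm, which simulates the first by linearity. We therefore assume that no query is redundant, and use only that $\hat x$ lies in the span of the $g_t$, respectively the $p_j$.

### C. Gaussian errors and the target variance

We prove (2) in the form
$$h:=\frac{r-x}{\sqrt{\tilde v}}=\Xi c+e.\tag{3}$$
Here $\Xi$ is a standard matrix with $N$ rows and at most $T+2$ columns, defined on an extended probability space. The vector $c$ has unit norm, and $e$ is a remainder. Although $c$ depends on $\Xi$, it has too few degrees of freedom to matter.

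**Lemma 1.** Fix a $1$-Lipschitz function $\phi:\mathbb R^N\to\mathbb R$ and a nonempty set $J$ of coordinates. Let $\rho=\|e\|+\sqrt{T+\ell}$. With probability at least $1-Ce^{-\ell}$, every $h$ of the form (3) satisfies
$$|\phi(h)-\mathbb E\phi(\xi)|\le C\rho,\qquad
\sup_u\left|\frac{\#\{i\in J:h_i\le u\}}{|J|}-\mathbb P(\xi_1\le u)\right|\le C\Big(\frac{\rho^2}{|J|}\Big)^{1/3}.$$

*Proof.* See Appendix A.

Thus $\rho=o(\sqrt N)$ gives Gaussianity in the sense of non-separable SE. The intervals $r_i\pm1.96\sqrt{\tilde v}$ then cover $95\%+o(1)$ of the entries of $x$ in any fixed set with $|J|\gg\rho^2$.

Under 2(b), the target variance $\mathcal V$ is defined by
$$\mathcal E(\gamma)=\frac1N\sum_{i=1}^N\frac1{\gamma+\lambda_i/v_w},\qquad
\Phi(\gamma)=\frac1{\mathcal E(\gamma)}-\gamma,\qquad
\mathcal V(\mathcal E(\gamma))=\frac1{\Phi(\gamma)},\tag{4}$$
and $\mathcal V(0)=v_w$. This is the effective noise variance of Bayes-optimal VAMP at a fixed point with mean squared error $\mathcal E(\gamma)$ [4].

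Since $M<N$, the map $\mathcal E$ is a decreasing bijection of $(0,\infty)$. The product $\gamma\mathcal E(\gamma)$ is increasing, with values in $[1-\delta,1)$. Cauchy–Schwarz gives $\Phi'>0$, and Jensen's inequality gives $\Phi\le1/v_w$. For $\epsilon=\mathcal E(\gamma)$ we have $\epsilon/\mathcal V(\epsilon)=1-\gamma\mathcal E(\gamma)$. Hence
$$\mathcal V(\epsilon)\ \text{and}\ \epsilon/\mathcal V(\epsilon)\ \text{are nondecreasing},\qquad \mathcal V(\epsilon)\ge\max(v_w,\epsilon).\tag{5}$$

## III. Debiasing from the log

### A. Intuition

Regard $x$ as a hidden query number zero, and orthonormalize it together with the logged vectors in chronological order. Each basis vector has the form $q_j=a_jx-(\text{a combination of logged vectors})$.

Rotational invariance attaches fresh isotropic noise to each new direction, however that direction was chosen. A step of the algorithm therefore yields a noisy view of $x$, with precision proportional to $a_j^2$. The numbers $a_j^2$ add up to the inverse squared distance from $x$ to the span of the log.

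The orthonormalization needs inner products with $x$, and the calibration set supplies them. Because this happens after the run, the algorithm cannot amplify the calibration errors. The next lemma contains the algebra.

**Lemma 2.** Let $[x,p_1,\dots,p_k]=QR$ have full column rank, and let $a=R^{-T}\iota$. Then $\|a\|^{-1}$ is the distance from $x$ to $\operatorname{span}(p_1,\dots,p_k)$.

Let $\tilde R=\Gamma R$ with $\Gamma$ invertible, and let $\tilde a=\tilde R^{-T}\iota=\Gamma^{-T}a$. For an index set $I$ with $\tilde a_I\neq0$, define
$$\beta=\frac{\tilde R^{-1}\tilde a_I}{\|\tilde a_I\|^2},\qquad x_I=-\sum_{j\ge1}\beta_jp_j.\tag{6}$$
Then
$$x-x_I=Q\Gamma^{-1}\tilde a_I/\|\tilde a_I\|^2.\tag{7}$$
If $I$ contains all indices, $\beta$ minimizes $\|\tilde R\beta\|$ subject to $\beta_0=1$, and the minimum is $\|\tilde a\|^{-1}$.

*Proof.* Every vector $\beta$ satisfies $\beta_0=\tilde a^T\tilde R\beta$. For (6) this gives $\beta_0=1$, so $x-x_I=QR\beta$, which is (7). The same identity and Cauchy–Schwarz give the last claim. The first claim is the case $\Gamma=I$. ∎

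### B. The AMP-type estimator

Under 2(a), put $\mathcal L_0=\{0\}$ and $z_0=y/\|y\|$. For $t\ge1$ put
$$\mathcal L_t=\operatorname{span}(y,Ag_1,\dots,Ag_{t-1},f_1,\dots,f_t),\qquad
z_t=\frac{P^\perp_{\mathcal L_t}Ag_t}{\|P^\perp_{\mathcal L_t}Ag_t\|}.$$
Let $\tilde R$ be the triangular QR factor of $\sqrt{M/m}\,[y',A'g_1,\dots,A'g_T]$, and let $\tilde a=\tilde R^{-T}\iota$. Let $\tilde x$ minimize $\|y'-A'g\|$ over $g\in\mathcal G=\operatorname{span}(g_1,\dots,g_T)$. The estimator is
$$z=\frac{1}{\|\tilde a\|^2}\sum_{t=0}^T\tilde a_tz_t,\qquad r=\tilde x+A^Tz,\qquad \tilde v=\frac{\|y'-A'\tilde x\|^2}{m}.\tag{8}$$
It has the form of an AMP step, with $z$ in the role of the Onsager-corrected residual.

**Theorem 1.** Let Assumptions 1, 2(a) and 3 hold, with $\eta\le c_0$. For any $T$-round algorithm, define
$$v=v_w+\frac{\operatorname{dist}^2(x,\mathcal G)}{M}\ \le\ v_w+\frac{\|\hat x-x\|^2}{M}.$$
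The estimator (8) satisfies (3) with $e\in\operatorname{span}(x,\mathcal G)$. With probability at least $1-Ce^{-\ell}$,
$$\|e\|\le C\eta\sqrt M\qquad\text{and}\qquad|\tilde v/v-1|\le C\eta .$$

*Proof.* We use the standard Lemmas 3 and 4 of Appendix A. Absorb the noise into the matrix by setting
$$\bar A=[A,\ w/\sqrt{Mv_w}],\qquad \bar A'=[A',\ w'/\sqrt{Mv_w}],\qquad \bar x=(x,\sqrt{Mv_w}).$$
Identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^{N+1}$. Both matrices have i.i.d. $\mathcal N(0,1/M)$ entries, and $y=\bar A\bar x$, $y'=\bar A'\bar x$. Write $[\bar x,g_1,\dots,g_T]=QR$, where $Q$ has columns $q_0,\dots,q_T$. Lemma 2 gives $\|a\|^{-2}=Mv$.

*Calibration.* Given the run, $\sqrt M\bar A'Q$ is standard. Hence $\tilde R=\Gamma R$, where $\Gamma$ is a Bartlett matrix with $m$ degrees of freedom (Appendix A), independent of the run. By (12), $\|\Gamma-I\|\le C\eta$ with the required probability. Lemma 2 gives
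$$\|\tilde a\|^{-2}=M\tilde v,\qquad \bar x-\tilde x=\sqrt{M\tilde v}\;Q\Gamma^{-1}c,\qquad c:=\tilde a/\|\tilde a\|.$$
Since $\tilde v/v=\|a\|^2/\|\Gamma^{-T}a\|^2$, the variance claim follows.

*Gaussian structure.* Reveal $\bar Aq_0$ and $\bar A^Tz_0$. Then, for $t=1,\dots,T$, reveal $\bar A^Tf_t$, $\bar Aq_t$ and $\bar A^Tz_t$, in this order. Each vector being multiplied is determined by the seed and the earlier products.

Let $\mathcal Q_t=\operatorname{span}(q_0,\dots,q_t)$ and $\mathcal Q_{-1}=\{0\}$. Just before $\bar Aq_t$ is revealed, $\bar A$ is known on $\mathcal Q_{t-1}$, and $\bar A^T$ is known on $\operatorname{span}(z_0,\dots,z_{t-1},f_1,\dots,f_t)=\mathcal L_t$. Moreover $\bar A\mathcal Q_{t-1}\subset\mathcal L_t$. With $g_0=\bar x$ we have $g_t-R_{tt}q_t\in\mathcal Q_{t-1}$. Lemma 3 therefore gives
$$P^\perp_{\mathcal L_t}\bar Aq_t=\chi_tz_t/\sqrt M,$$
where $\chi_t$ is conditionally chi distributed with $M-\dim\mathcal L_t\ge M-2T$ degrees of freedom.

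Now consider $\bar A^Tz_t$. Its component in $\mathcal Q_{t-1}$ vanishes, because $z_t\perp\bar A\mathcal Q_{t-1}$. Its component along $q_t$ is $\chi_t/\sqrt M$. By Lemma 3, the rest is conditionally $\mathcal N(0,P^\perp_{\mathcal Q_t}/M)$. Take auxiliary independent $\mathcal N(0,1)$ variables $\zeta_{jt}$ and put
$$\bar\xi_t=\sqrt MP^\perp_{\mathcal Q_t}\bar A^Tz_t+\sum_{j\le t}\zeta_{jt}q_j .$$
This vector is standard given the past, so $\bar\Xi=[\bar\xi_0,\dots,\bar\xi_T]$ is a standard matrix. We have shown that
$$\bar A^T[z_0,\dots,z_T]=Q\Delta+\bar\Xi/\sqrt M,\tag{9}$$
where $\Delta$ is upper triangular and $\sqrt M\Delta_{jt}=\chi_t1_{j=t}-\zeta_{jt}$ for $j\le t$. By Lemma 4(a),(b), $\|\Delta-I\|\le C\sqrt{(T+\ell)/M}\le C\eta$ with the required probability.

*Conclusion.* Since $z=\sqrt{M\tilde v}\,[z_0,\dots,z_T]c$,
$$\tilde x+\bar A^Tz-\bar x=\sqrt{\tilde v}\,\big(\bar\Xi c+\sqrt M\,Q(\Delta-\Gamma^{-1})c\big).$$
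Deleting the last coordinate gives (3) with the stated remainder. ∎

Individual coordinates and contrasts are also covered, provided the log is not concentrated on them.

**Corollary 1.** Consider a sequence of problems as in Theorem 1, with $T/m\to0$. Suppose that $v/v_N\to1$ in probability for deterministic numbers $v_N$. Let $P$ project onto $\operatorname{span}(x,\mathcal G)$, and let $u$ be deterministic unit vectors with $(MT/m)\|Pu\|^2\to0$ in probability. Then $u^T(r-x)/\sqrt{\tilde v}$ converges in law to $\mathcal N(0,1)$.

*Proof.* We have $|u^Te|\le\|Pu\|\|e\|\to0$ in probability. Include $\Gamma$ in the initial $\sigma$-field. As $\Gamma^{-T}$ is lower triangular, $b_t=\sqrt{Mv_N}\,\tilde a_t$ is known before $\bar\xi_t$ is revealed. Also $\sum_tb_t^2=v_N/\tilde v\to1$ in probability.

Put $b_t'=b_t1\{\sum_{j\le t}b_j^2\le2\}$. Successive conditioning gives, for real $\tau$,
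$$\mathbb E\exp\Big(i\tau\sum_tb_t'u^T\bar\xi_t+\frac{\tau^2}2\sum_tb_t'^2\Big)=1.$$
By bounded convergence, the characteristic function of $\sum_tb_tu^T\bar\xi_t$ tends to $e^{-\tau^2/2}$. This sum equals $\sqrt{v_N/\tilde v}\;u^T\Xi c$. ∎

The values $\|Pu\|^2$ for the $N$ coordinate vectors $u$ sum to at most $T+1$.

### C. The VAMP-type estimator

Under 2(b), the even and odd positions of the log play the roles of the two messages of VAMP. Given $p_1,\dots,p_k$, put $B=\sqrt{M/m}\,[y',A'p_1,\dots,A'p_k]$ and compute the Cholesky factorization
$$\tilde R^T\tilde R=B^TB-Mv_w\,\iota\iota^T.\tag{10}$$
With $\tilde a=\tilde R^{-T}\iota$, define $x_I$ by (6) and set $v_I=1/(N\|\tilde a_I\|^2)$. The estimator has three steps.

1. Take $k=2T$ and $I=\{0,2,\dots,2T\}$, and set $(s,v_s)=(x_I,v_I)$. Append to the log
$$p_{2T+1}=A^T(v_wI+v_sAA^T)^{-1}(y-As).$$
This is the answer to one more query to $V$. If the factorization (10) does not exist, use the zero query. A redundant query is replaced as in Section II-B.

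2. Let $\tilde x$ minimize $\|y'-A'p\|$ over $p\in\mathcal P=\operatorname{span}(p_1,\dots,p_{2T+1})$, and set
$$\epsilon_-=\delta\left(\frac{\|y'-A'\tilde x\|^2}{m(1+3\eta)^2}-v_w\right)_+ .$$

3. If $\epsilon_->\eta^{2/5}\mathcal V(\epsilon_-)$, take $k=2T+1$ and $I=\{1,3,\dots,2T+1\}$. Return $(r,\tilde v)=(x_I,v_I)$, or $(0,1)$ if this is undefined. Otherwise return $\tilde v=\mathcal V(\epsilon_-)$ and $r=\tilde x+\sqrt{\tilde v}\,\xi_*$, where $\xi_*$ is an independent standard vector.

The second branch adds artificial noise. It is used only when the error of $\tilde x$ is already negligible compared with the target variance, where (10) can be ill conditioned.

**Theorem 2.** Let Assumptions 1, 2(b) and 3 hold, with $v_w$ known and $\delta\le\delta_0<1$. There are constants $c_0,C$, depending only on $\delta_0$, such that the following holds for $\eta\le c_0$. For any $T$-round algorithm, define
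$$\epsilon=\frac{\operatorname{dist}^2(x,\mathcal P)}N\le\frac{\|\hat x-x\|^2}{N},\qquad \kappa=\frac{\mathcal V(\epsilon)}\epsilon\in[1,\infty],\qquad\theta=\min(\kappa^2\eta,\ \eta^{1/5}).$$
With probability at least $1-Ce^{-\ell}$, the estimator satisfies (3) with
$$\|e\|\le C\theta\sqrt N\qquad\text{and}\qquad\tilde v\le(1+C\theta)\,\mathcal V(\epsilon).$$

*Proof.* See Appendix B.

Neither theorem predicts how accurate the algorithm will be. They convert the accuracy that it achieved into a Gaussian observation, and for this reason they need no stability condition.

### D. Sign identification and the need for calibration

The main measurements already determine much of the correction. In the proof of Theorem 1, let $v_t$ be the value of $v$ for the first $t$ queries. Comparing Gram determinants gives
$$R_{tt}^2=\frac{v_t}{v_{t-1}}\operatorname{dist}^2\big(g_t,\operatorname{span}(g_1,\dots,g_{t-1})\big),\qquad Ma_t^2=\frac1{v_t}-\frac1{v_{t-1}}.$$
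The quantities $\|y\|$ and $\|P^\perp_{\mathcal L_t}Ag_t\|=R_{tt}\chi_t/\sqrt M$ are observed. They estimate each $a_t^2$ but not the sign of $a_t$. This is the multi-step analogue of the two roots in [1]. We now show, under 2(b), that a sign ambiguity of this kind is a real obstruction.

A *procedure* is any randomized function of $(U,S,V,v_w,y,A',y')$ and the log that returns $(r,\tilde v)$ with $\tilde v>0$. Call it *valid* if, for every $b>0$,
$$\sup\ \mathbb P\big(|\phi(h)-\mathbb E\phi(\xi)|>b\sqrt N\big)\to0\qquad(N\to\infty).$$
The supremum is over signals, $T$-round algorithms and $1$-Lipschitz functions $\phi$. By Lemma 1, the estimator of Theorem 2 is valid when $T/m\to0$ and $\ell=\sqrt m$.

**Theorem 3.** Fix $\delta<1$, $v_w>0$, $\gamma>0$ and $\Lambda\ge0$. Let $N\to\infty$ under Assumptions 2(b) and 3, with $2\le T\le N$ and $m\ge0$. Draw $x\sim\mathcal N(0,\gamma^{-1}I_N)$, and put $v_{\rm lin}=\mathcal V(\mathcal E(\gamma))$. There is a $T$-round algorithm, using noisy side information about $x$, with the following properties.

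1. The span of its log contains a vector $x^*$ with $\|x^*-x\|^2/N=\mathcal E(\gamma+\Lambda)+o_P(1)$.
2. On this algorithm, every valid procedure satisfies
$$\mathbb E\,\frac1{\gamma+1/\tilde v}\ \ge\ \frac1{\gamma+1/v_{\rm lin}}-C\Big(\frac{\Lambda m}{T}+\frac mN\Big)-o(1),\tag{11}$$
where $C$ depends only on $\delta,v_w,\gamma,\Lambda$.
3. If $m=0$ or $\Lambda=0$, the algorithm can be chosen so that its output is $x^*$.

*Proof.* See Appendix C.

To interpret this, let the spectra be uniformly bounded and converge to a limit. For $\Lambda>0$, the variance $\mathcal V(\mathcal E(\gamma+\Lambda))$ is then below $v_{\rm lin}$ by a fixed margin. There are three consequences.

- **The variance is optimal in the worst case.** Take $\Lambda=0$ and $m=o(N)$. No valid procedure can guarantee a fixed fraction less than $\mathcal V(\|\hat x-x\|^2/N)$.
- **Calibration cannot be omitted.** Take $m=0$, $T=2$ and $\Lambda$ large. The output is arbitrarily accurate, yet no valid procedure can guarantee less than the variance $v_{\rm lin}$ of linear estimation.
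- **Order $T$ measurements are needed.** Take $\Lambda>0$ and $m\le c_1T$, with $c_1$ small enough. No valid procedure attains $(1+o(1))\mathcal V(\epsilon)$ with high probability, where $\epsilon$ is the error of the best vector in the span of the log.

### E. Implementation details

Neither estimator executes any part of the algorithm again. Both need $O(T)$ products with $A'$ and $O(NT^2)$ arithmetic operations. Apart from replacing redundant queries, the first needs one further product with $A^T$. The second needs one linear solve and one evaluation of $\mathcal V$.

If the rows of $A$ and $A'$ are $\mathcal N(0,\Sigma/M)$ with known invertible $\Sigma$, Theorem 1 applies to $A\Sigma^{-1/2}$ and $\Sigma^{1/2}x$. A product with a subset of the rows counts as one product, so minibatch methods with $o(M)$ steps are covered.

## IV. Conclusions

On Gaussian and right-orthogonally invariant designs with Gaussian noise, every algorithm that uses $o(M)$ matrix–vector products leaves in its log an approximately Gaussian observation of the signal. The precision of that observation is at least the one message passing theory assigns to the algorithm's error. A vanishing fraction of additional Gaussian measurements suffices to extract it.

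The converse is proved only for the orthogonally invariant model, and we do not claim that the exponent $1/5$ in Theorem 2 is sharp. The proofs use exact rotational invariance. They do not extend to discrete ensembles, where one exact product can reveal the whole matrix. Unknown row covariance and nonlinear measurements are left open.

## Appendix A

### Preliminary Lemmas

**Lemma 3** (conditioning [19], [3], [4], [20]). Suppose that products of a random matrix or its transpose with vectors are revealed one at a time. Each vector is a measurable function of the earlier products and of independent randomness.

(a) Let the matrix $G$ be standard. Suppose that $G$ has been revealed on $\mathcal Q$ and $G^T$ on $\mathcal L$. Then $P^\perp_{\mathcal L}GP^\perp_{\mathcal Q}$ is conditionally distributed as $P^\perp_{\mathcal L}G'P^\perp_{\mathcal Q}$, with $G'$ an independent copy.

(b) Let the matrix $V$ be Haar. Suppose that the revealed products amount to the restriction of $V^T$ to $\mathcal Q$. Then $V^T$ is conditionally a uniformly distributed isometry from $\mathcal Q^\perp$ onto $(V^T\mathcal Q)^\perp$.

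No regularity is needed. Given the past, the next vector is fixed. It reveals at most one row or column of the remaining block in a suitable basis, so both claims follow by induction.

**Lemma 4.** Each of the following holds with probability at least $1-Ce^{-\ell}$.

(a) A $k\times k$ matrix with independent entries, each either $\mathcal N(0,1)$ or zero, has norm at most $C\sqrt{k+\ell}$.

(b) Let $n>2k$. Let each of $k$ variables $\chi_j$ be conditionally chi distributed, with between $n-2k$ and $n$ degrees of freedom. Then $\max_j|\chi_j-\sqrt n|\le C\sqrt{k+\ell}$.

(c) The singular values of a standard $n\times k$ matrix, $n\ge k$, lie within $\sqrt k+\sqrt{2\ell}$ of $\sqrt n$.

(d) The rows $\omega_i$ of such a matrix satisfy
$$\max_{j\le n}\Big\|\sum_{i\le j}(\omega_i\omega_i^T-I)\Big\|\le C\big(\sqrt{n(k+\ell)}+k+\ell\big).$$

Part (a) is [23, Thm. 4.4.5]. Part (b) follows from Gaussian concentration and a union bound, and part (c) is in [24]. For fixed $j$, part (d) is [23, Thm. 4.6.1]. The maximum is handled by Etemadi's inequality [25] for partial sums $S_j$ of independent vectors: $\mathbb P(\max_j\|S_j\|>3u)\le3\max_j\mathbb P(\|S_j\|>u)$.

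A *Bartlett matrix* with $n$ degrees of freedom is the Cholesky factor $\Gamma$ of $G^TG/n$, where $G$ is a standard $n\times k$ matrix. The entries of $\sqrt n\,\Gamma$ are independent. They are $\mathcal N(0,1)$ above the diagonal, and entry $(j,j)$ is chi with $n-j$ degrees of freedom. For $n>2k$, parts (a) and (b) give, with probability at least $1-Ce^{-\ell}$,
$$\|\Gamma-I\|\le C\sqrt{(k+\ell)/n}.\tag{12}$$

### Proof of Lemma 1

We use an argument of Schechtman [26]. For unit vectors $c,c'$, the vectors $X=\Xi(c+c')/2$ and $Y=\Xi(c-c')/2$ are independent. Given $X$, the increment
$$\phi(\Xi c)-\phi(\Xi c')=\phi(X+Y)-\phi(X-Y)$$
has mean zero and is a $\|c-c'\|$-Lipschitz function of a standard vector. It is therefore sub-Gaussian at that scale.

Dudley's inequality [23, Sec. 8.1] gives $\mathbb E\sup_c|\phi(\Xi c)-\mathbb E\phi(\xi)|\le C\sqrt T$. The supremum is $1$-Lipschitz in $\Xi$, so it is at most $C\sqrt{T+\ell}$ with probability $1-e^{-\ell}$. Adding $e$ changes $\phi$ by at most $\|e\|$, which proves the first claim.

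For the second claim we may assume $\rho^2\le|J|$. Half-spaces in $\mathbb R^{T+2}$ have VC dimension $T+3$. By the VC inequality [23, Sec. 8.3] and bounded differences, the discrepancy for $\Xi c$ is at most $C\sqrt{(T+\ell)/|J|}$ for all $c$ and $u$, with the required probability. At most $\rho^2/b^2$ entries of $e$ exceed $b$ in magnitude. Adding $e$ thus increases the discrepancy by at most $b+\rho^2/(b^2|J|)$. Take $b=(\rho^2/|J|)^{1/3}$. ∎

## Appendix B

Here we prove Theorem 2. We work on the intersection of a bounded number of events from Lemma 4, which has probability at least $1-Ce^{-\ell}$.

**Step 1: Gaussian matrices.** Include $w,w',A'$ and the seed in the initial $\sigma$-field. Reveal $V^Tx$ as step $0$, and then reveal the $2T+1$ products of the completed log. Let $q_0,\dots,q_{2T+1}$, the columns of $Q$, be the Gram–Schmidt basis of $x,p_1,\dots,p_{2T+1}$.

This process can degenerate only if $\epsilon=0$. In that case we substitute a new query of the same type, chosen by a fixed rule and used only in the analysis. In all cases $\operatorname{span}(q_0,\dots,q_j)$ contains $x,p_1,\dots,p_j$.

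By Lemma 3(b), for odd $j$ the vector $q_j$ is conditionally uniform on the unit sphere orthogonal to $q_0,\dots,q_{j-1}$. For even $j$, the vector $V^Tq_j$ is conditionally uniform on the unit sphere orthogonal to $V^Tq_0,\dots,V^Tq_{j-1}$.

Let $\Omega$ be an independent Bartlett matrix of size $2T+2$ with $N$ degrees of freedom, and reveal its column $j$ at step $j$. This column supplies the chi-distributed length and the missing Gaussian components. Hence column $j$ of $\sqrt NQ\Omega$ is standard given the past for odd $j$, and column $j$ of $\sqrt NV^TQ\Omega$ is standard given the past for even $j$.

Let $\Xi$ consist of the former columns and $\xi_*$, and let $\Psi$ consist of the latter. Both are standard matrices, and $\Psi$ is independent of $w$. By (12), $\|\Omega-I\|\le C\eta$.

Next put $G=\sqrt MA'Q$ and $n'=w'/\sqrt{v_w}$. Condition on $V,w,w'$ and the seed, which fixes $q_0,\dots,q_{2T}$. The last vector $q_{2T+1}$ is orthogonal to these and depends on $A'$ only through $A'q_0,\dots,A'q_{2T}$. Thus $[G,n']$ is a standard $m\times(2T+3)$ matrix. Since $\sqrt{2T+3}+\sqrt{2\ell}\le3\sqrt{T+\ell}$, Lemma 4(c) shows that
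$$\text{the singular values of }[G,n']/\sqrt m\text{ lie in }[1-3\eta,\,1+3\eta].\tag{13}$$

**Step 2: the test.** By (13), for every $p\in\mathcal P$ the ratio of $\|y'-A'p\|^2/m$ to $v_w+\|x-p\|^2/M$ lies between $(1-3\eta)^2$ and $(1+3\eta)^2$. Applying this to $\tilde x$ and to the projection of $x$ onto $\mathcal P$ gives
$$\epsilon_-\le\epsilon\le\|\tilde x-x\|^2/N\le2\epsilon_-+C\eta v_w .\tag{14}$$

Suppose that the second branch is taken. By (5) and (14), $\tilde v=\mathcal V(\epsilon_-)\le\mathcal V(\epsilon)$ and $\|\tilde x-x\|^2/N\le C\eta^{2/5}\tilde v$. So (3) holds with $\Xi c=\xi_*$ and $\|e\|\le C\eta^{1/5}\sqrt N$. Also $1/\kappa\le\epsilon/\tilde v\le C\eta^{2/5}$, so $\eta^{1/5}\le C\theta$. This proves the theorem in this case.

From now on the first branch is taken. Then $\epsilon>0$, and (5) and (14) give $\kappa\le\eta^{-2/5}$. In particular $\theta=\kappa^2\eta$, and $\kappa\eta$ is small.

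**Step 3: the Cholesky factor.** Write $[x,p_1,\dots,p_{2T+1}]=QR$, $a=R^{-T}\iota$ and $\sigma^2=Mv_w$. By Lemma 2 and (5),
$$N\|a\|^2=1/\epsilon,\qquad\sigma^2\|a\|^2=\delta v_w/\epsilon\le\kappa .$$
Since $BR^{-1}=(G+\sigma n'a^T)/\sqrt m$, we have $R^{-T}(B^TB-\sigma^2\iota\iota^T)R^{-1}=G^TG/m+D$, where
$$D=\frac{\sigma}{m}\big(G^Tn'a^T+a\,n'^TG\big)+\sigma^2\Big(\frac{\|n'\|^2}m-1\Big)aa^T .$$
By (13), $\|D\|_F\le C\kappa\eta$. Let $\Gamma_0$ be the Cholesky factor of $G^TG/m$, so that $\|\Gamma_0-I\|\le C\eta$ by (12). Then $D'=\Gamma_0^{-T}D\Gamma_0^{-1}$ satisfies $\|D'\|_F\le C\kappa\eta\le1/8$.

Let $\operatorname{up}(X)$ be the strict upper triangle of $X$ plus half its diagonal. The continuous map $H\mapsto\operatorname{up}(D'-H^TH)$ sends the Frobenius ball of radius $2\|D'\|_F$ into itself, so it has a fixed point $H$. This $H$ is upper triangular and satisfies $(I+H)^T(I+H)=I+D'$. Therefore the factorization (10) exists, and
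$$\tilde R=\Gamma R,\qquad\Gamma=(I+H)\Gamma_0,\qquad\|\Gamma-I\|\le C\kappa\eta.\tag{15}$$

The factor used to compute $(s,v_s)$ is the leading block of $\tilde R$, so it existed too. By triangularity, $(s,v_s)$ is unchanged if it is computed from the completed log. Put $\gamma=1/v_s=N\|\tilde a_{\rm even}\|^2$ and $\tau=N\|\tilde a_{\rm odd}\|^2$. By (15),
$$\gamma+\tau=N\|\Gamma^{-T}a\|^2\ge(1-C\kappa\eta)/\epsilon .\tag{16}$$

**Step 4: the last linear step.** By (7), $\sqrt\gamma\,(x-s)=\sqrt NQ\Gamma^{-1}\tilde a_{\rm even}/\|\tilde a_{\rm even}\|$. Since $\|\Gamma^{-1}-\Omega\|\le C\kappa\eta$,
$$b:=\sqrt\gamma\,V^T(x-s)=\Psi c'+e',\qquad\|c'\|=1,\quad\|e'\|\le C\kappa\eta\sqrt N .$$

The vector $x_{\rm lin}=s+v_sA^T(v_wI+v_sAA^T)^{-1}(y-As)$ belongs to $\mathcal P$. Let $n$ be $U^Tw/\sqrt{v_w}$, padded to length $N$ with independent $\mathcal N(0,1)$ entries. With $\pi_i=\gamma/(\gamma+\lambda_i/v_w)$, direct computation gives
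$$\sqrt\gamma\,\big(V^T(x-x_{\rm lin})\big)_i=\pi_ib_i-\sqrt{\pi_i(1-\pi_i)}\;n_i .$$
Replace $b$ by $\psi=\Psi c'$ on the right side. The sum of squares then equals
$$\sum_i\pi_i+\sum_i\pi_i^2(\psi_i^2-1)+\sum_i\pi_i(1-\pi_i)(n_i^2-1)-2\sum_i\pi_i^{3/2}(1-\pi_i)^{1/2}\psi_in_i .$$

Both $\gamma$ and $c'$ depend on $\Psi$ and $n$, so we bound the last three sums uniformly in them. For every $\gamma$, the sequence $\pi_i$ is monotone. Each of the three weight sequences therefore lies in $[0,1]$ and has total variation at most $2$. Summation by parts and Lemma 4(d), applied to the standard matrix $[\Psi,n]$, bound each sum by $C\sqrt{N(T+\ell)}\le CN\eta$.

Finally, $\sum_i\pi_i=N\gamma\mathcal E(\gamma)$ lies between $(1-\delta_0)N$ and $N$. Restoring $e'$, we obtain
$$\epsilon\le\|x-x_{\rm lin}\|^2/N\le(1+C\kappa\eta)\,\mathcal E(\gamma).\tag{17}$$

**Step 5: conclusion.** Define $\gamma_*$ by $\mathcal E(\gamma_*)=\epsilon$. If $\gamma\le\gamma_*$, then $1/\epsilon-\gamma\ge\Phi(\gamma_*)$. If $\gamma>\gamma_*$, then (17) and the monotonicity of $\Phi$ give
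$$1/\epsilon-\gamma\ge\Phi(\gamma)-C\kappa\eta/\epsilon\ge\Phi(\gamma_*)-C\kappa\eta/\epsilon .$$
In both cases (16) yields
$$\tau\ge\Phi(\gamma_*)-C\kappa\eta/\epsilon=(1-C\kappa^2\eta)/\mathcal V(\epsilon).$$
Thus $\tau>0$, the output is defined, and $\tilde v=1/\tau\le(1+C\theta)\mathcal V(\epsilon)$.

By (7), $h=-\sqrt NQ\Gamma^{-1}\tilde a_{\rm odd}/\|\tilde a_{\rm odd}\|$. Replacing $\Gamma^{-1}$ by $\Omega$ gives (3) with $\|e\|\le C\kappa\eta\sqrt N\le C\theta\sqrt N$. ∎

## Appendix C

Here we prove Theorem 3. The algorithm is a feedback scheme in the style of Schalkwijk and Kailath [27], with hidden signs.

**Construction.** Let $\nu^2=\Lambda/(T-1)$ and
$$\Sigma_t=\big((\gamma+t\nu^2)I+A^TA/v_w\big)^{-1},\qquad\mu_0=\Sigma_0A^Ty/v_w .$$
Take independent uniform signs $\varsigma_t$ and independent standard vectors $n_t$. For $t=1,\dots,T-1$, the algorithm forms
$$g_t=\varsigma_t\nu(x-\mu_{t-1})+n_t,\qquad k_t=\nu\Sigma_tg_t,\qquad\mu_t=\mu_{t-1}+\varsigma_tk_t .$$
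Its side information consists of the signs and the vectors $\varsigma_t\nu x+n_t$.

It obtains $\mu_0$ from the query to $V$ in round $1$. It obtains $k_t$ from $V^Tg_t$ and the query to $V$ in round $t+1$. Its output is $\hat x=\mu_0+\sum_tk_t$. The whole log is thus a function of $V,y,g_1,\dots,g_{T-1}$ that does not involve the signs.

Fix $V$ and the signs. By induction and Gaussian conditioning, the law of $x$ given $y,g_1,\dots,g_t$ is $\mathcal N(\mu_t,\Sigma_t)$. The law of $g_t$ given its predecessors is $\mathcal N(0,I+\nu^2\Sigma_{t-1})$, whatever the signs are. Hence the signs are independent of $\mathcal D=(V,y,\text{log},A')$.

With $K=[k_1,\dots,k_{T-1}]$ we can therefore write
$$x=\mu_0+K\varsigma+u,\tag{18}$$
where, given $\mathcal D$, the vector $\varsigma$ is uniform and $u\sim\mathcal N(0,\Sigma_{T-1})$ is independent of it. The vector $x^*=\mu_{T-1}$ lies in the span of the log, and $x-x^*=u$. Since $\operatorname{Tr}\Sigma_{T-1}=N\mathcal E(\gamma+\Lambda)$ and $\|\Sigma_{T-1}\|\le1/\gamma$, claim 1 follows.

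**No estimator gains much.** By (18), $\mathbb E[x\mid\mathcal D]=\mu_0$, and this estimate has mean squared error $N\mathcal E(\gamma)$. Observing $y'$ lowers the minimum mean squared error by
$$L=\mathbb E\big\|\mathbb E[x\mid\mathcal D,y']-\mu_0\big\|^2 .$$

Given $\mathcal D$, the vector $x-\mu_0$ is sub-Gaussian with variance proxy $\|K\|^2+1/\gamma$. By the Donsker–Varadhan inequality, a change of measure moves its mean by a squared distance of at most twice this proxy times the relative entropy. Apply this to the posterior given $y'$. The average relative entropy is the mutual information between $x$ and $y'$ given $\mathcal D$, which is at most $\mathbb E[\|A'(x-\mu_0)\|^2\mid\mathcal D]/(2v_w)$. Averaging over $A'$, which is independent of $V$ and $K$, gives
$$L\le\frac{m}{Mv_w}\,\mathbb E\Big[\big(\|K\|^2+1/\gamma\big)\big(T\|K\|^2+N/\gamma\big)\Big].$$

Given $V$, the columns of $K$ are independent centered Gaussian vectors with covariances $\nu^2\Sigma_t\Sigma_{t-1}\preceq(\nu/\gamma)^2I$. Adding independent Gaussian columns turns $K$ into $\nu/\gamma$ times a standard matrix. Jensen's inequality and $T\le N$ then give $\mathbb E\|K\|^4\le C(\Lambda N/T)^2$. It follows that $L/N\le C(\Lambda m/T+m/N)$. Every estimator $\check x$ based on $(\mathcal D,y')$ therefore satisfies
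$$\mathbb E\|\check x-x\|^2/N\ge\mathcal E(\gamma)-C(\Lambda m/T+m/N).\tag{19}$$

**A valid procedure yields an estimator.** Apply validity, conditionally on $x$, to $\phi(h)=\|h\|$ and $\phi(h)=h^Tx/\|x\|$. This gives $\|h\|^2/N\to1$ and $h^Tx/N\to0$ in probability. Also $\|x\|^2/N\to1/\gamma$.

For $\check x=r/(1+\gamma\tilde v)$ we have
$$\check x-x=\frac{\sqrt{\tilde v}}{1+\gamma\tilde v}\,h-\frac{\gamma\tilde v}{1+\gamma\tilde v}\,x .$$
Both coefficients are bounded, so $\|\check x-x\|^2/N=(\gamma+1/\tilde v)^{-1}+o_P(1)$.

Project $\check x$ onto the ball of radius $2\sqrt{N/\gamma}$. With probability tending to one this does not increase the error, and it makes the normalized squared error uniformly integrable. Now (19) and the identity $\mathcal E(\gamma)=(\gamma+1/v_{\rm lin})^{-1}$ give (11).

**The output.** If $\Lambda=0$, then $K=0$ and $\hat x=x^*$. If $m=0$, everything the procedure sees is independent of the signs. In that case (11) also holds for the algorithm with all signs equal to $+1$, for which $\hat x=x^*$. ∎
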